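# The Decoupled Backoff Process in 802.11: Aggregation When the Tail Exponent Moves with the Population

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cho and Jiang described the aggregate backoff process of 802.11 by a dichotomy: a Poisson process on normal time-scales and an Intermediate Telecom process on coarse ones. The coarse limit assumes that the normalized backoff law does not change with the population $N$. In Bianchi's model with a fixed initial window, however, the tail exponent tends to $1$, and they left this case open.

We remove the assumption within the same model of saturated, decoupled nodes with unlimited backoff stages. One limit theorem classifies the fluctuations, along subsequences, for every initial window $w=O(N)$ and every horizon of $T\to\infty$ initial windows. For fixed $w$ the limit is a line with Gaussian slope, a line with Poisson slope, or a semistable Lévy process of index one. The transition occurs when $\ln T$ is of order $N\ln N$.

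We also correct two earlier statements. The limit on normal time-scales is Poisson if and only if $w\to\infty$. For multiplicative factors $m\ge2$, the backoff tail is not regularly varying.

## I. Introduction

Most performance analysis of 802.11 starts from the fixed point of Bianchi [1], in the form given by Kumar *et al.* [2]. Each node sees a constant collision probability $\gamma$, so its successful transmissions form a renewal process. Cho and Jiang [3] studied the superposition of $N$ such processes. They showed that the per-packet backoff has finite moments exactly below the order $\alpha=-\ln\gamma/\ln m$, where $m$ is the multiplicative factor. Their main result is a dichotomy between a Poisson limit [3, Theorem 1] and, for $1<\alpha<2$, a long-range dependent limit [3, Theorem 4].

The second limit comes from the work of Gaigalas and Kaj [4], [5]. For a fixed inter-arrival law whose tail varies regularly with exponent $\alpha\in(1,2)$, the superposition tends to fractional Brownian motion, the Intermediate Telecom process or a stable Lévy motion. The same trichotomy is known for on-off sources [6], [7] and for a broad class of regenerative sources [8].

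These results all keep the law of a source fixed, and [3, Theorem 4] assumes this for the normalized backoff. For fixed protocol parameters, however, $\gamma\to1/m$ as $N\to\infty$ [2], [9]. Thus $\alpha\to1$, where the Telecom process is no longer defined. Cho and Jiang report that their approximation deteriorates for large $N$, and leave the dependence of $\alpha$ on $N$ as an open problem [3, Remark 7].

**Q1:** *"What are the coarse-scale limits when $\alpha$ is the one dictated by the fixed point?"* (answered in Theorem 3 and Corollaries 1 and 2)

An answer needs tail estimates that are uniform in $\alpha$, so we must re-examine the power-tail principle [3, Theorem 3].

**Q2:** *"What is the exact tail of the per-packet backoff?"* (answered in Theorem 1)

With a fixed window, the mean backoff grows like $N$ while a typical backoff stays bounded. This casts doubt on the first half of the dichotomy as well.

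**Q3:** *"When is the aggregate Poisson on normal time-scales?"* (answered in Theorem 2)

### A. Contributions of this work

All results concern the decoupled model of [3] with unlimited backoff stages and an initial window $w=O(N)$.

- **Active-node principle:** On coarse time-scales, the aggregate is a linear term, proportional to the number of nodes that succeed at least once, plus an asymptotically independent fluctuation with an explicit limit (Theorem 3). No relation between horizon and population is imposed.
- **Limits at exponent one:** If $w=o(N)$, the linear term dominates until the horizon is so long that every node succeeds with high probability (Corollary 2). This regime lies outside [3]–[8].
- **Two corrections:** The tail has a log-periodic factor, which is nonconstant for $m\ge2$ (Theorem 1). For fixed $w$, the limit on normal time-scales is not Poisson (Theorem 2).

We make no claim about the coupled protocol. Combes, Mathieu and Bonald [10] show that a coupled model with fixed parameters can be metastable, with only some nodes using the channel, and that decoupling can then be inaccurate.

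Section II sets up the model and Section III determines the tail. Sections IV and V treat normal and coarse time-scales, and Section VI gives an application to fairness. The main theorem is proved in the Appendix.

## II. Bianchi's Fixed Point Revisited

Fix $m>1$, and write $w$ for the initial window ($2b_0$ in [3]). The per-packet backoff is
$$\Omega=\sum_{k=0}^{\kappa}B_k,\qquad \mathsf P[\kappa\ge k]=\gamma^k,$$
where $\kappa,B_0,B_1,\dots$ are independent. We assume the following.

**A.1** The nodes are saturated and decoupled. Their successes form independent stationary renewal processes with inter-arrival time $\Omega$.

**A.2** There are infinitely many stages, and $B_k$ is uniform on the interval $[0,wm^k-1]$.

**A.3** The window $w=w_N\ge2$ is an integer, and $w=O(N)$.

With $\bar\Omega=\mathsf E\Omega$, the fixed point equations are
$$\bar p=\frac1{(1-\gamma)\bar\Omega},\qquad \gamma=1-e^{-(N-1)\bar p}.\tag{FPE}$$

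We measure time in units of $w$ slots. Put $X=\Omega/w$, $\bar F(x)=\mathsf P[X>x]$, and
$$\mu(x)=\mathsf E[X\wedge x],\qquad \mu_2(x)=\mathsf E[(X\wedge x)^2],\qquad \mu=\mathsf EX,\qquad \rho=N/\mu .$$
Let $A^n(t)$ count the successes of node $n$ in $(0,t]$. Its first success time $R_n$ has density $\bar F/\mu$. The aggregate is $A=\sum_nA^n$, and $\tilde A(t)=A(t)-\rho t$ is centred. The constants $c,C>0$, and those implied by $\asymp$, do not depend on $N$.

**Lemma 1 (Range of the Exponent).** (FPE) has a unique solution, and it satisfies $1<\alpha\le C$. Moreover, $\alpha\to1$ if and only if $w=o(N)$, and
$$\rho\sim w\lambda(\gamma)\asymp w,\qquad\text{where }\lambda(\gamma):=-(1-\gamma)\ln(1-\gamma).$$

*Proof.* If $\gamma\ge1/m$, then $\bar\Omega=\infty$ and (FPE) fails. Otherwise $2\bar\Omega=w/(1-m\gamma)-1/(1-\gamma)$, and (FPE) becomes
$$2(N-1)=\Big(\frac{w(1-\gamma)}{1-m\gamma}-1\Big)\ln\frac1{1-\gamma}.$$
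The right side increases from $0$ to $\infty$ on $(0,1/m)$, which gives existence and uniqueness. The equation also gives $N/w\asymp\gamma/(1-m\gamma)$, which proves the claims about $\alpha$. Finally, (FPE) says that $(N-1)/\bar\Omega=\lambda(\gamma)$. ∎

The same computation shows that $w=O(N)$ is equivalent to the hypothesis $\bar\Omega=\Theta(N)$ of [3, Theorem 1]. Passing to a subsequence, we assume from now on that $\alpha\to\alpha_*\in[1,\infty)$.

## III. Backoff Analysis

Let $U_0,U_1,\dots$ be independent and uniform on $[0,1]$. The variable $V=\sum_{j\ge0}m^{-j}U_j$ takes values in $[0,v]$, where $v=m/(m-1)$. Define
$$Q_\alpha(y)=(1-m^{-\alpha})\sum_{k\in\mathbb Z}m^{\alpha(y-k)}\,\mathsf P[V>m^{y-k}].$$
The series converges locally uniformly. Hence $Q_\alpha(y)$ is positive, jointly continuous in $(\alpha,y)$, and $1$-periodic in $y$.

**Theorem 1 (Log-Periodic Power Tail).** Assume A.2 with $\gamma=m^{-\alpha}$, and fix $\bar\alpha<\infty$. Uniformly in $\alpha\in[1,\bar\alpha]$ and $w\ge2$,
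$$\bar F(x)=x^{-\alpha}\big\{Q_\alpha(\log_mx)+O(x^{-1}\ln x)\big\}\quad\text{as }x\to\infty,\tag{1}$$
$$\bar F(x)\asymp(1\vee x)^{-\alpha}\quad\text{for }x\ge0.\tag{2}$$
If $m\ge2$, then $Q_\alpha$ is not constant and $\bar F$ is not regularly varying.

*Proof.* Reverse the order of the stages. Given $\kappa=k$, the variable $X$ has the law of $m^kV_k$, where
$$V_k=\sum_{j=0}^k(m^{-j}-m^{-k}/w)U_j,\qquad 0\le V-V_k\le C(k+1)m^{-k}.$$
The density $f$ of $V$ is at most $1$. For $x\ge v$ we therefore have
$$0\le x^{-\alpha}Q_\alpha(\log_mx)-\bar F(x)\le C\sum_{k>\log_m(x/v)}(k+1)(\gamma/m)^k .$$
This proves (1). Then (2) follows from the positivity of $Q$ and the monotonicity of $\bar F$.

The Fourier transform of $f$ is, up to a phase, an infinite product of sinc functions. It decays faster than every power, so $f$ is smooth. Since $f$ is symmetric about $v/2$, the maximum $M_n=\max|f^{(n)}|$ is attained at some $x_n\in[v/2,v]$.

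Let $m\ge2$, and suppose that $Q_\alpha$ is constant. Differentiating $x^{-\alpha}Q_\alpha(\log_mx)$ shows that
$$g(x):=\sum_{k\in\mathbb Z}(\gamma/m)^kf(m^{-k}x)$$
is a multiple of $x^{-\alpha-1}$. On $[v/2,v]$, the terms with $k<0$ vanish with all their derivatives. As $\gamma/m\le1/4$,
$$C^{n+1}n!\ \ge\ |g^{(n)}(x_n)|\ \ge\ M_n\Big(1-\sum_{k\ge1}4^{-k}\Big)=\tfrac23M_n .$$
Thus $f$ is real analytic on $\mathbb R$, which is impossible for a compactly supported density.

Finally, regular variation together with (2) would force $Q_\alpha(y+s)/Q_\alpha(y)\to1$ as $y\to\infty$, for every $s$. A periodic function with this property is constant. ∎

**Remark 1.** [Answer to **Q2**]

**R1.1** The exponent in [3, Theorem 3] is correct, but for $m\ge2$ the prefactor is not slowly varying. Step 2 of the proof there takes a ratio of transforms to be ultimately monotone without proving it.

**R1.2** Periodic factors of this kind are familiar from the St. Petersburg game [11] and from semistable laws [12]. For $m=2$, the law of $V/2$ is the smooth, nowhere analytic distribution of Fabius [13].

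## IV. Point Process Approach: Normal Time-Scales

For fixed $w$, let $\bar F_\infty$ be the tail of $X$ at $\gamma=1/m$, and put
$$\rho_\infty=w\lambda(1/m),\qquad c_w=\frac{\rho_\infty}{2\ln m}.$$
For $m=2$ we have $c_w=w/4$. Construct a point process $A_\infty$ as follows. Take a Poisson process on $(0,\infty)$ with intensity $\rho_\infty\bar F_\infty(x)\,dx$. From each of its points, start an independent renewal sequence with inter-arrival tail $\bar F_\infty$.

**Theorem 2 (Aggregation: First Part).** Assume A.1–A.3. The following limits hold in total variation on bounded intervals.

1. If $w\to\infty$, the aggregate in slot time, $A(\cdot/w)$, tends to a Poisson process of rate $\lambda(m^{-\alpha_*})$.
2. If $w$ is fixed, $A$ tends to $A_\infty$, and $\mathsf P[A_\infty(t)=0]=t^{-c_w+o(1)}$ as $t\to\infty$.

In particular, the aggregate in slot time has a Poisson limit if and only if $w\to\infty$.

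*Proof.* The first successes that fall within $t$ slots form a binomial point process. Its intensity is $(N/\bar\Omega)\mathsf P[\Omega>s]\,ds$, and each node contributes with probability $O(1/N)$. It is therefore within $O(1/N)$ in total variation of the Poisson process with that intensity.

If $w\to\infty$, then $\mathsf P[\Omega\le t]\le t/(w-1)\to0$. So the intensity tends to $\lambda(m^{-\alpha_*})$, and the expected number of nodes with a second success tends to zero.

If $w$ is fixed, then $\rho\to\rho_\infty$. The law of $\kappa$, and hence that of $X$, converges in total variation. Almost surely, finitely many backoffs determine $A_\infty$ on a bounded interval, so $A\to A_\infty$.

The void probability of $A_\infty$ is $\exp(-\rho_\infty\int_0^t\bar F_\infty)$. By the definition of $Q_1$,
$$\bar Q:=\int_0^1Q_1(y)\,dy=\frac{(1-1/m)\,\mathsf EV}{\ln m}=\frac1{2\ln m}.\tag{3}$$
Hence $\int_0^t\bar F_\infty\sim\bar Q\ln t$ by (1). The limit is stationary, and a stationary Poisson process has an exponential void probability, so $A_\infty$ is not Poisson. If $w\not\to\infty$, then $w$ is constant along a subsequence. ∎

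**Remark 2.** [Answer to **Q3**] A fixed window satisfies $\bar\Omega=\Theta(N)$, so this condition is not sufficient, contrary to [3, Theorem 1]. What fails is the classical requirement [14] that pairs of points from one component be negligible.

## V. Asymptotic Analysis: Coarse Time-Scales

### A. Uniform estimates

Put $\beta=\alpha$ if $\alpha_*<2$, and $\beta=7/4$ otherwise. For $x\ge1$ define the decreasing function $\varepsilon(x)=x^{1-\beta}/\mu(x)$.

**Lemma 2 (Moment Bounds).** Let $N$ be large, let $x\ge1$, and let $x_N\to\infty$.

1. We have $c\le\mu(x)\le C\ln(ex)$, $\varepsilon(x_N)\to0$ and $\rho\mu(x_N)\to\infty$.
2. If $\alpha_*<2$, then $\mu_2(x)\asymp x^{2-\alpha}$. If $\alpha_*\ge2$, then $x_N^{2-\alpha}=o(\mu_2(x_N))$.
3. For $0\le u\le x$, we have $\operatorname{Var}A(u)\le C\rho x^2\varepsilon(x)$.

*Proof.* The bounds on $\mu(x)$ and the first claim of item 2 follow by integrating (2). If $\alpha_*=1$, Fatou's lemma gives $\mu(x_N)\to\infty$. If $\alpha_*>1$, then $x_N^{1-\beta}\to0$, and $\rho\to\infty$ by Lemma 1. This proves item 1.

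Next, $\mu_2(x)\ge cx^{2-\alpha}\int_{1/x}^1u^{1-\alpha}du$. If $\alpha_*\ge2$, the integral diverges along $x_N$, again by Fatou's lemma.

For item 3, let $H$ be the renewal function of $X$, including the renewal at $0$. The variance formula for stationary renewal processes gives
$$\operatorname{Var}A(u)=\rho\int_0^u\{2H(s)-2s/\mu-1\}\,ds .$$
Lorden's inequality [15] bounds the renewal function of a positive variable $Y$ by $s/\mathsf EY+\mathsf EY^2/(\mathsf EY)^2$. Truncating $X$ at $x$ can only increase $H$. So, for $s\le x$,
$$H(s)-\frac s\mu\le\frac{x}{\mu(x)}\Big(1-\frac{\mu(x)}\mu\Big)+\frac{\mu_2(x)}{\mu(x)^2}.$$
By (2), $\mu-\mu(x)\le Cx^{1-\alpha}/(\alpha-1)$ and $\mu\ge c/(\alpha-1)$, so the factors $\alpha-1$ cancel. Also $\mu_2(x)\le Cx^{2-\beta}$. The right side is thus at most $Cx\varepsilon(x)$. ∎

Let $T=T_N\to\infty$ be any horizon. Chebyshev's inequality and the monotonicity of $A$ now give
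$$\sup_{t\le2T}|\tilde A(t)|=o_P(\rho T).\tag{4}$$

### B. The limit theorem

Call a node *active* if it succeeds in $(0,T]$. The number $J$ of active nodes is binomial, with $N$ trials and mean $\bar J=\rho\mu(T)\to\infty$.

Put $q=\rho T^{1-\alpha}$. This is the order of the number of backoffs longer than $T$ that start in $(0,T]$. Suppose that $q\to q_*\in[0,\infty]$, and set
$$L=\begin{cases}T,&q_*>0,\\ (\rho T)^{1/\alpha}=q^{1/\alpha}T,&q_*=0.\end{cases}$$
Then $L\to\infty$. Suppose also that $\log_mL\to\phi$ modulo $1$. *Every sequence $(w_N,T_N)$ has a subsequence along which $\alpha_*$, $q_*$ and $\phi$ exist.* By Theorem 1,
$$L^\alpha\bar F(Lx)\to\bar\nu(x):=x^{-\alpha_*}Q_{\alpha_*}(\phi+\log_mx),\qquad x>0.\tag{5}$$
Let $\nu$ be the measure on $(0,\infty)$ with tail $\bar\nu$. For $u\in\mathbb R$, $x>0$ and $t\in[0,1]$, define
$$h_t(u,x)=\big|[u,u+x]\cap[0,t]\big|,\qquad \mathcal D=\{(u,x):[u,u+x]\not\supset[0,1]\}.$$
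The kernel $h_t$ is that of the Telecom process [5], [16]. On $\mathcal D$ it is square integrable for $du\,\nu(dx)$ whenever $\alpha_*<2$, including $\alpha_*=1$.

The quantity with a limit in every regime is
$$\boxed{\,W(t)=Jt-\mu(L)A(t)\,}$$

**Theorem 3 (Aggregation: Second Part).** Assume A.1–A.3, and let $N,T\to\infty$ along a sequence for which $\alpha_*$, $q_*$ and $\phi$ exist. Then $W(Tt)/a$, $t\in[0,1]$, converges in finite-dimensional distributions, with $a$ and the limit as follows.

**(a)** If $\alpha_*<2$ and $q_*=\infty$, then $a=T\sqrt q$. The limit is $\int_{\mathcal D}h_t\,d\mathbf G$, where $\mathbf G$ is Gaussian white noise with control measure $du\,\nu(dx)$.

**(b)** If $\alpha_*<2$ and $0<q_*<\infty$, then $a=T$. The limit is $\mathbf Y(t)=\int_{\mathcal D}h_t\,d\tilde\Pi$, where $\tilde\Pi$ is a compensated Poisson measure of intensity $q_*\,du\,\nu(dx)$.

**(c)** If $\alpha_*<2$ and $q_*=0$, then $a=L$. The limit is the semistable Lévy process $\boldsymbol\Lambda$ with
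$$\ln\mathsf Ee^{i\theta\boldsymbol\Lambda(t)}=t\int\{e^{i\theta x}-1-i\theta(x\wedge1)\}\,\nu(dx).$$

**(d)** If $\alpha_*\ge2$, then $a^2=\rho T\operatorname{Var}(X\wedge L)$. The limit is standard Brownian motion.

In each case the conditional characteristic functions given $J$ converge in probability to those of the limit. Thus $W(T\cdot)/a$ is asymptotically independent of $J$. In (a) and (b), the convergence also holds weakly in $D[0,1]$, and the limit is continuous.

The proof is in the Appendix. We record three facts used there and below. First,
$$a^2\asymp\rho T\mu_2(L),\qquad L=O(a),\qquad L=o(a)\ \text{in case (d)}.\tag{6}$$
These follow from Lemma 2 and $\rho TL^{-\alpha}\ge c$. In case (d) we also use that $\mu\le C$ and $\operatorname{Var}(X\wedge L)\ge(1-\gamma)\operatorname{Var}(X\mid\kappa=0)\ge c$. Second, (2) gives
$$0\le\bar J-\rho\mu(L)\le C(L/T)\ln(T/L)\to0.\tag{7}$$
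Third, by the definition of $W$,
$$\mu(L)\tilde A(Tt)=Tt\,\{J-\rho\mu(L)\}-W(Tt).\tag{8}$$

### C. Windows proportional to the population

**Corollary 1 (Exponent Above One).** In the setting of Theorem 3, let $\alpha_*>1$. Then $-\mu\tilde A(Tt)/a$ converges in the same sense. The limit is

- in (a) and (b), the same integral taken over all of $\mathbb R\times(0,\infty)$;
- in (c), $\boldsymbol\Lambda(t)-\mathsf E\boldsymbol\Lambda(t)$;
- in (d), standard Brownian motion.

*Proof.* We use (8) and $\mu(L)\sim\mu$. Put $\sigma=\int_1^\infty\bar\nu$. By (2) and (5), the binomial variable $S=N-J$ has mean $\rho\int_T^\infty\bar F\sim q\sigma$, and this is $o(N)$.

In (a) and (b), $T(S-\mathsf ES)/a$ has a Gaussian or a centred Poisson limit, independent of the limit of $W$. The complement of $\mathcal D$ has measure $\sigma$, and $h_t=t$ on it. So this term supplies exactly the integral over the complement.

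In (c), $S=0$ with probability tending to one, and $T\{N-\rho\mu(L)\}/L\to\sigma=\mathsf E\boldsymbol\Lambda(1)$.

In (d), $T\{J-\rho\mu(L)\}$ is $O_P(T\sqrt q)$ if $L=T$, and $O_P(L)$ otherwise. Both are $o_P(a)$, by Lemma 2 and (6). ∎

**Remark 3.** The normalization of [3, Theorem 4] is case (b) with $T=\zeta\mu$. If $Q_{\alpha_*}$ were constant, the limit would be the Intermediate Telecom process. For $m\ge2$ it is a log-periodic variant of that process: its variance has third derivative $-2q_*\bar\nu(t)$, which is not a pure power.

### D. Fixed and small windows

**Corollary 2 (Exponent Tending to One).** Assume A.1–A.3 with $w=o(N)$. Let $T\to\infty$, and put $p=T^{1-\alpha}$. Then $\bar J\sim N(1-p)$ and $N-\bar J\sim Np$. The following limits hold in finite-dimensional distributions on $[0,1]$.

1. If $Np\to\infty$, then, with $\xi$ standard normal,
$$\sqrt{N(1-p)/p}\,\Big(\frac{A(Tt)}{\rho T}-t\Big)\Rightarrow t\,\xi.$$
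2. If $Np\to s\in(0,\infty)$, then, with $P_s$ Poisson of mean $s$,
$$N\Big(\frac{A(Tt)}{\rho T}-t\Big)\Rightarrow t\,(s-P_s).$$
3. If $Np\to0$ and $\phi$ exists, then, with $\boldsymbol\Lambda$ of index one,
$$\frac{NTt-\mu(L)A(Tt)}{L}\Rightarrow\boldsymbol\Lambda(t).$$

*Proof.* Here $\alpha_*=1$. By (1) and (3),
$$\int_y^{my}\bar F=(\bar Q+o(1))\int_y^{my}x^{-\alpha}dx\qquad\text{as }y,N\to\infty.$$
Let $x=x_N\to\infty$, and sum over such blocks above and below $x$. The initial blocks contribute $O(1)$, while $\mu(x)\to\infty$. We obtain
$$\mu(x)\sim\bar Q\,\frac{1-x^{1-\alpha}}{\alpha-1},\qquad \mu-\mu(x)\sim\frac{\bar Q\,x^{1-\alpha}}{\alpha-1},\qquad \mu\sim\frac{\bar Q}{\alpha-1}.\tag{9}$$
This gives the asymptotics of $\bar J$ and $N-\bar J$. It also gives $\operatorname{Var}J\sim Np(1-p)\sim q\mu(T)$.

In items 1 and 2 we may argue along subsequences where Theorem 3 applies, because the stated limits do not depend on $q_*$ or $\phi$.

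In item 1, both $\bar J$ and $N-\bar J$ diverge, so $J$ is asymptotically normal. Moreover, $a/T=O(\sqrt q)=o(\sqrt{\operatorname{Var}J})$. The claim follows from (7) and (8).

In items 2 and 3, $q=Np/\mu\to0$, so $a=L=o(T)$. In item 2 we have $N-J\Rightarrow P_s$, and (7) and (8) apply again. In item 3, $J=N$ with probability tending to one, and Theorem 3(c) applies. ∎

**Remark 4.** [Answer to **Q1**] Let $w$ be fixed, so that $\alpha-1\sim c_w/N$ by (9).

**R4.1** For any $\delta>0$, item 1 applies when $\ln T\le(1-\delta)N\ln N/c_w$, and $Np\to0$ when $\ln T\ge(1+\delta)N\ln N/c_w$. Up to subsequences, the three items exhaust all horizons. By convergence of types, no deterministic centring and scaling yields a Telecom process of index $\alpha>1$, or a fractional Brownian motion with Hurst index below one.

**R4.2** If $\ln T=o(N)$, only about $c_w\ln T$ of the $N$ nodes are active. The relative fluctuation of the measured throughput is then of order $(\ln T)^{-1/2}$.

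**R4.3** In the same range $q\to\rho_\infty$. Along sequences where $\phi$ exists, Theorem 3(b) gives the next order:
$$\frac{\ln T}{2T\ln m}\,\{tA(T)-A(Tt)\}\Rightarrow\mathbf Y(t)-t\mathbf Y(1)\quad\text{in }D[0,1].$$
A Telecom-type process of index one thus appears once the random line is removed. It requires no tuning of $T$ to $N$.

## VI. Short-Term Fairness Analysis

As in [3], let $Z$ be the number of packets sent by the other nodes while a tagged node sends $\zeta$ packets. That is, $Z=\sum_{n<N}A^n(\Sigma)$, where $\Sigma$ is an independent sum of $\zeta$ copies of $X$. Its mean is $(N-1)\zeta$, but its typical value can be far smaller.

**Corollary 3 (Inter-Transmission Count).** Assume A.1–A.3 with $w=o(N)$, and let $\zeta\to\infty$. Then
$$\frac{Z}{N\zeta(1-\zeta^{1-\alpha})}\to1\quad\text{in probability}.$$
If $w$ is fixed and $\ln\zeta=o(N)$, the denominator is asymptotic to $c_w\zeta\ln\zeta$.

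*Proof.* By (2), the expected number of summands of $\Sigma$ that exceed $\zeta$ is bounded, and the largest summand is $O_P(\zeta)$. The sum of the terms truncated at $\zeta$ has variance at most $\zeta\mu_2(\zeta)\le C\zeta^2$. Hence $\Sigma=\zeta\mu(\zeta)+O_P(\zeta)$, where $\mu(\zeta)\to\infty$.

The proof of (4) applies equally to $N-1$ nodes. With $T=\zeta\mu(\zeta)$, it gives $Z=(1+o_P(1))\rho\zeta\mu(\zeta)$. Now use (9). ∎

## VII. Concluding Remarks

In the decoupled model with unlimited backoff stages, the coarse-scale limits can be found without freezing the backoff law. For windows proportional to $N$, the dichotomy of Cho and Jiang survives with a log-periodic correction. For a fixed window both halves change: successes are clustered on normal time-scales, and the number of active nodes governs the fluctuations until $\ln T$ is of order $N\ln N$. We have not treated the coupled protocol or a finite retry limit that grows with $N$.

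## Appendix: Proof of Theorem 3

We split $W$ into an initial-condition term, a term driven by new backoffs, and a convolution remainder. The idea of this splitting comes from the analysis of infinite-server queues [17]. The work here lies in making the estimates uniform as $\alpha\to1$.

### Step 1: An exact decomposition

Let $\tau_1<\tau_2<\cdots$ be the points of $A$, and let $X_k$ be the backoff that starts at $\tau_k$. Each backoff can be drawn when it starts. So the $X_k$ are i.i.d. copies of $X$, independent of $(R_n)$, and $\tau_k$ is measurable with respect to
$$\mathcal F_{k-1}=\sigma(R_1,\dots,R_N,X_1,\dots,X_{k-1}).$$

Fix $t\le T$ and put $r_k=(t-\tau_k)^+$. The backoffs of each active node tile $[0,t]$, so
$$Jt=\sum_n(R_n\wedge t)\mathbf 1\{R_n\le T\}+\sum_kX_k\wedge r_k .$$
Also $\sum_k\mu(r_k\wedge L)=\int_0^L\bar F(u)A((t-u)^+)\,du$. Therefore $W=I+M-\Delta$, where
$$\begin{aligned}
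I(t)&=\sum_n(R_n\wedge t)\mathbf 1\{R_n\le T\}-\rho\int_0^L(u\wedge t)\bar F(u)\,du,\\
M(t)&=\sum_k\{X_k\wedge r_k-\mu(r_k\wedge L)\},\\
\Delta(t)&=\int_0^L\bar F(u)\{\tilde A(t)-\tilde A((t-u)^+)\}\,du .
\end{aligned}$$

### Step 2: The remainder is negligible

By Minkowski's inequality, stationarity and Lemma 2,
$$\|\Delta(t)\|_2\le C\sqrt\rho\,\Big(1+\int_1^Tu^{1-\beta}\sqrt{\varepsilon(u)}\,du\Big).$$

In case (d) the integrand is at most $Cu^{-9/8}$, and $a\ge c\sqrt{\rho T}$. So $\|\Delta(t)\|_2=o(a)$.

In the other cases $\beta=\alpha$, and $1-\alpha\le1/\alpha-1$. Splitting the integral at $\sqrt T$ bounds it by
$$CT^{1/(2\alpha)}+C\,\varepsilon(\sqrt T)^{1/2}\,T^{1/\alpha}=o(T^{1/\alpha}).$$
Moreover, $a\ge c\sqrt\rho\,T^{1/\alpha}$. In (a) and (b) this holds because $a^2\asymp\rho T^{3-\alpha}$ and $3-\alpha\ge2/\alpha$ on $[1,2]$. In (c) it holds because $\rho\ge c$ and $1/\alpha\ge1/2$. Again $\|\Delta(t)\|_2=o(a)$.

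### Step 3: Deterministic starting times

Define $M^\circ$ as $M$, with $r_k$ replaced by $r_k^\circ=(t-k/\rho)^+$. We claim that $M(t)-M^\circ(t)=o_P(a)$.

Take $0<2\delta<\eta<1/4$, and let $\chi_k=\mathbf 1\{|\tau_k-k/\rho|\le\delta T\}$. This indicator is $\mathcal F_{k-1}$-measurable. By (4), with probability tending to one, $\chi_k=1$ for all $k\le3\rho T/2$. On that event,
$$M(t)-M^\circ(t)=\sum_{k\le\rho(t+\eta T)}\chi_k\{D_k-\mathsf E[D_k\mid\mathcal F_{k-1}]\}+\sum_{k\le\rho(t+\eta T)}\chi_kD_k',$$
where
$$D_k=X_k\wedge L\wedge r_k-X_k\wedge L\wedge r_k^\circ,\qquad D_k'=(X_k\wedge r_k-L)^+-(X_k\wedge r_k^\circ-L)^+.$$

Call $k$ *inner* if $k\le\rho(t-\eta T)$. At most $2\eta\rho T+1$ indices in the sums are not inner. If $k$ is inner and $\chi_k=1$, then $r_k$ and $r_k^\circ$ both exceed $\eta T/2$ and differ by at most $\delta T$. Hence
$$|D_k|\le\delta T\,\mathbf 1\{X_k\wedge L>\eta T/2\}\le\frac{2\delta}\eta(X_k\wedge L),\qquad |D_k'|\le\delta T\,\mathbf 1\{X_k>\eta T/2\}.$$
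For every $k$ we also have $|D_k|\le X_k\wedge L$. The first sum is a martingale sum, so by (6) its variance is at most $C(\delta^2/\eta^2+\eta)a^2$ for large $N$.

The second sum vanishes if $L=T$. Otherwise $\rho T\bar F(L)\le C$. Since $D_k'=0$ unless $X_k>L$, the terms that are not inner all vanish, except on an event of probability at most $C\eta$. The inner terms have total absolute mean at most
$$C\delta\eta^{-\alpha}qT\le C\delta\eta^{-\alpha}q^{1/\alpha}T\le C\delta\eta^{-\alpha}a .$$
Letting $N\to\infty$, then $\delta\to0$, then $\eta\to0$ proves the claim.

We have shown that
$$W(t)=I(t)+M^\circ(t)+o_P(a),\tag{10}$$
where $M^\circ$ is a sum of independent terms and is independent of $(I,J)$.

### Step 4: The limit of $M^\circ$

*Case (d).* The sum $\sum_k(X_k\wedge r_k^\circ-L)^+$ vanishes if $L=T$. Otherwise its mean is at most $C\rho TL^{1-\alpha}=CL=o(a)$.

The rest of $M^\circ(t)$ differs from $\sum_{k\le\rho t}\{X_k\wedge L-\mu(L)\}$ by a sum of independent centred terms. Separating the indices with $r_k^\circ<\eta T$, we bound the variance of this difference by
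$$(\eta\rho T+1)\mu_2(L)+\rho TL^2\bar F(\eta L)\le(C\eta+o(1))a^2 ,$$
using Lemma 2. As $\eta$ is arbitrary, the difference is $o_P(a)$. The remaining summands are i.i.d. and bounded by $L=o(a)$, so Lindeberg's theorem gives the Brownian limit.

*Cases (a)–(c).* Fix finitely many $\theta_j\in\mathbb R$ and $t_j\in[0,1]$. For $u\in[0,1]$ and $x>0$, put
$$g(u,x)=\frac1a\sum_j\theta_j\min\{Lx,\,T(t_j-u)^+\},$$
$$G(u,x)=\rho TL^{-\alpha}\{e^{ig(u,x)}-1-ig(u,x\wedge1)\}.$$
Either $L=T$, in which case $g(u,x)=g(u,x\wedge1)$, or $L=a$. In both cases
$$|e^{ig}-1|\le C(L/a)(x\wedge1),\qquad |G|\le C(x\wedge1)^2.\tag{11}$$
With $u_k=k/(\rho T)$,
$$\frac1a\sum_j\theta_jM^\circ(Tt_j)=\sum_{k\le\rho T}\big\{g(u_k,X_k/L)-\mathsf E\,g(u_k,(X/L)\wedge1)\big\}.\tag{12}$$
Let $z_k=\mathsf Ee^{ig(u_k,X/L)}-1$. By (11), (6) and Lemma 2,
$$\sum_k|z_k|^2\le C\mu(L)^2/\mu_2(L)\to0.$$
Hence the characteristic function of (12) at $1$ equals $\exp\{\int G\,d\Gamma_N+o(1)\}$, where
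$$\Gamma_N=\frac{L^\alpha}{\rho T}\sum_{k\le\rho T}\delta_{u_k}\otimes\operatorname{Law}(X/L).$$

By (5), $\Gamma_N\to du\,\nu(dx)$ weakly on $[0,1]\times(\eta,\infty)$ for each $\eta>0$. By (2), $\int_{x\le\eta}x^2d\Gamma_N\le C\eta^{2-\alpha}$.

Write $h=\sum_j\theta_jh_{t_j}$ and $\vartheta(u)=\sum_j\theta_j\mathbf 1\{u<t_j\}$. Locally uniformly off the lines $u=t_j$, the function $G$ tends to
$$G_*=\begin{cases}-h^2/2&\text{in (a)},\\ q_*(e^{ih}-1-ih)&\text{in (b)},\\ e^{i\vartheta(u)x}-1-i\vartheta(u)(x\wedge1)&\text{in (c)}.\end{cases}$$
Together with (11), these facts give
$$\int G\,d\Gamma_N\to\int_0^1\!\!\int G_*(u,x)\,\nu(dx)\,du.$$
In (c) this is the exponent of $\sum_j\theta_j\boldsymbol\Lambda(t_j)$. In (a) and (b) it is the exponent of the integral over $\mathcal D\cap\{u\ge0\}$.

### Step 5: The limit of $I$ given $J$

*Suppose $q_*=0$.* By (7), with probability tending to one no $R_n$ lies in $(L,T]$. On that event $I(t)$ equals a centred sum with variance at most
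$$\rho\int_0^Lu^2\bar F(u)\,du\le\rho L\mu_2(L)=o(a^2).$$

*Suppose $q_*>0$ and $\alpha_*\ge2$.* Then $I$ is centred. Splitting $\rho\int_0^Tu^2\bar F$ at $\eta T$ gives
$$\operatorname{Var}I(t)\le\eta\rho T\mu_2(T)+C_\eta\rho T^{3-\alpha}\le(C\eta+o(1))a^2.$$

Thus $I=o_P(a)$ in cases (c) and (d).

*Cases (a) and (b).* Here $L=T$. Given $J$, the first success times of the active nodes are i.i.d. with density $\bar F/\mu(T)$ on $[0,T]$. Hence
$$\mathsf E\Big[\exp\Big(\frac ia\sum_j\theta_jI(Tt_j)\Big)\,\Big|\,J\Big]=e^{-ib}\Big(1+\frac{\psi+ib}{\bar J}\Big)^J,\tag{13}$$
where
$$b=\rho\int_0^Tg(0,y/T)\bar F(y)\,dy,\qquad \psi=\int_0^1G(0,x)\,T^\alpha\bar F(Tx)\,dx .$$
By dominated convergence, $\psi\to\psi_*:=\int_0^1G_*(0,x)\bar\nu(x)\,dx$. Also $|b|\le C\rho\mu_2(T)/a$, so $b^2/\bar J\le C\varepsilon(T)\to0$.

Thus $z=\psi+ib$ is $o(\bar J^{1/2})$. Since $J=\bar J+O_P(\bar J^{1/2})$, we get $J\ln(1+z/\bar J)=z+o_P(1)$. So (13) tends to $e^{\psi_*}$ in probability.

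On $\mathcal D\cap\{u<0\}$, the kernel vanishes unless the right endpoint $y=u+x$ lies in $(0,1)$. There $h(u,x)=h(0,y)$, and the image of $du\,\nu(dx)$ is $\bar\nu(y)\,dy$. So $\psi_*$ is the exponent of the integral over this part of $\mathcal D$.

Combining (10) with Steps 4 and 5 proves the finite-dimensional convergence in all four cases, conditionally on $J$.

### Step 6: Tightness in cases (a) and (b)

Here $L=T$ and $a^2\asymp\rho T^{3-\alpha}$. Let $0\le s<t\le T$ with $d=t-s\ge1$. We bound the increments of the three terms of Step 1.

The increment of $I$ has variance at most
$$\rho\int_0^T(u\wedge d)^2\bar F(u)\,du\le C\rho d^{3-\alpha}\ln(eT/d).$$

The increment of $M$ is a martingale sum, and $A$ has intensity $\rho$. Its variance is therefore at most
$$\rho\int_0^t\mathsf E\big|[u,u+X]\cap[s,t]\big|^2du\le\rho\Big(2d\mu_2(d)+d^2\!\int_d^T\bar F\Big)\le C\rho d^{3-\alpha}\ln(eT/d).$$

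In $\Delta(t)-\Delta(s)$, the factor multiplying $\bar F(u)$ is a difference of two increments of $\tilde A$ of length at most $u$. It is also a difference of two increments of length at most $d$. By Lemma 2,
$$\|\Delta(t)-\Delta(s)\|_2\le C\sqrt\rho\int_0^T\frac{((u\wedge d)\vee1)^{(3-\alpha)/2}}{1\vee u}\,du\le C\sqrt\rho\,d^{(3-\alpha)/2}\ln(eT/d).$$

Since $\alpha_*<2$, there is $\delta>0$ such that, for large $N$,
$$\mathsf E\{W(t)-W(s)\}^2\le Ca^2(d/T)^{1+\delta}.$$
Divide $[0,T]$ into $\lfloor T\rfloor$ equal cells, and interpolate $W$ linearly between their endpoints. The interpolation satisfies the same bound for all $s<t$. By Kolmogorov's criterion, it is tight in $C[0,1]$ after rescaling.

It remains to bound the interpolation error. Let $\tau^n_j$ be the $j$th success time of node $n$. Symmetrization and Doob's inequality give
$$\mathsf E\sup_{u\le2}\Big|\sum_n\big(\mathbf 1\{\tau^n_j\le u\}-\mathsf P[\tau^n_j\le u]\big)\Big|^2\le16N\,\mathsf P[\tau^1_j\le2]\le32\rho\,(1-\bar F(2))^{j-1}.$$
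As $\bar F(2)\ge c$, summing the $L^2$ norms over $j$ yields $\mathsf E\sup_{u\le2}\tilde A(u)^2\le C\rho$.

Now $W$ is a linear function minus $\mu(T)\tilde A$, and each cell has length at most $2$. By stationarity, the largest interpolation error has second moment at most
$$C\mu(T)^2\rho T\le C\rho T\ln^2(eT)=o(a^2).$$
This proves weak convergence in $D[0,1]$ to a continuous limit, and completes the proof. ∎
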